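# A safeguarded line search bi-object method whose bounded iterates converge for all $C^2$ data, and the cost of convergence

Claude

*Autonomous unpublished manuscript*

**Highlights**

- If the iterates are bounded, the whole sequence converges to one stationary point.
- No Łojasiewicz inequality, convexity or constraint qualification is needed for this.
- For $n\ge5$ variables, the exponent $(n-1)/2$ in the evaluation bound is optimal among methods with convergent iterates.

**Abstract.** Chen and Dai showed that certain limit points of their line search exact penalty method with bi-object strategy (LSBO) are stationary: they are KKT points, feasible points where the Mangasarian–Fromovitz constraint qualification fails, or infeasible stationary points. We add restarts and a safeguard to LSBO. For every inequality constrained problem with $C^2$ data, the iterates of the resulting method, if bounded, converge to a single stationary point. In dimension $n\ge5$, with a suitable parameter, the method reaches a stationarity residual $\varepsilon$ within $O(\varepsilon^{-(n-1)/2}\log(1/\varepsilon))$ evaluations, where the constant depends on the problem. This exponent is optimal. For any deterministic or randomized method that uses local information, and any $\nu<(n-1)/2$, there is a $C^2$ problem on which, almost surely, the iterates fail to converge or the cost is not $O(\varepsilon^{-\nu})$.

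*MSC:* 65K05, 90C30, 90C60

*Keywords:* Nonlinear constrained optimization; Bi-object strategy; Convergence of iterates; Evaluation complexity

## 1. Introduction

This paper asks whether the iterates of a line search exact penalty method can be made to converge to a single point for the problem

$$\min f(x)\quad\text{s.t.}\quad c_i(x)\ge0,\ \ i\in\mathcal I=\{1,\dots,m\},\tag{1.1}$$

where $n\ge2$ and the functions $f,c_i:\mathbb R^n\to\mathbb R$ are of class $C^2$. We call a point *stationary* if it is a KKT point, a feasible point where the Mangasarian–Fromovitz constraint qualification (MFCQ) fails, or an infeasible stationary point of the $\ell_1$ constraint violation.

The method LSBO of Chen and Dai [10] combines the steering rules of Byrd et al. [8] with a decreasing bound on the violation, as in Gould and Toint [12]. Their main result [10, Theorem 4.8] assumes bounded iterates and bounded, uniformly positive definite Hessian approximations. It has three cases. In one, all limit points are stationary. In the other two, this is asserted only along a subsequence. Results on limit points and on complexity for related methods can be found in [7,11,15,19]. Some of them weaken MFCQ, a question that we do not pursue.

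Convergence of the whole sequence is usually obtained from additional structure, such as an isolated limit point or a Kurdyka–Łojasiewicz (KL) inequality [1,2]. Bolte and Pauwels [4] treated SQP methods for semialgebraic and tame data under a qualification condition. Xu et al. [20] recently extended the KL approach to quadratic penalty and moving balls methods. Without such structure, classical descent methods can fail to converge, even on smooth convex functions [5].

We prove two results.

1. With restarts and a safeguard, LSBO has convergent iterates on every $C^2$ problem on which they stay bounded, and the limit is stationary (Theorem 4.5). No Lipschitz constant or bounding region has to be known. A residual $\varepsilon$ can be reached in $O(\varepsilon^{-2}+\varepsilon^{-(n-1)/2}\log(1/\varepsilon))$ evaluations.
2. No method based on local information can combine convergent iterates on all such problems with an exponent below $(n-1)/2$ (Theorem 5.2).

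Thus the optimal exponent for convergent methods is $(n-1)/2$ when $n\ge5$. When convergence is not required, first-order residuals of this kind can be reduced with exponent $2$ in every dimension; see [9]. To our knowledge, the cost of requiring convergence has not been determined before. The lower bound also shows that LSBO must be modified to obtain the first result.

The safeguard draws on earlier ideas. Trapping a descent path behind sampled walls is due to Vavasis [18], Bubeck and Mikulincer [6], and Hollender and Zampetakis [14]. They consider a prescribed accuracy and no nonlinear constraints, and the exponent $(n-1)/2$ appears as an upper bound in [6,14]. Our descent steps use an improvement function of phase I–phase II type [9,17]. Following the first surviving branch of a subdivision is the usual proof of König's lemma. Applied directly to the residual, with a known box and Lipschitz constant, that device gives a convergent search of cost $O(\varepsilon^{-n})$. We apply it only on walls and to function values, which yields the optimal exponent.

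Section 2 describes the algorithm, and Section 3 shows that it is well defined. Section 4 proves convergence and the upper bound. Section 5 constructs the worst-case problems.

## 2. Description of algorithm

Throughout, $\|\cdot\|$ is the maximum norm and $g=\nabla f$. One *evaluation* supplies $f$, $c$ and their first derivatives at one point. Put

$$v(x)=\sum_{i\in\mathcal I}\max\{0,-c_i(x)\},\qquad m(x;d)=\sum_{i\in\mathcal I}\max\{0,-c_i(x)-\nabla c_i(x)^Td\}.$$

An infeasible $x$ is an infeasible stationary point if $d=0$ minimizes $m(x;\cdot)$.

We first recall one iteration of LSBO [10]. It starts from a point $x$, a positive definite matrix $B$ and a positive bound $V\ge v(x)$. The direction $d$ minimizes $g^Td+\frac12d^TBd+\sigma m(x;d)$, where $\sigma$ is chosen by steering rules. We need one consequence of these rules, in which $\Delta_{\min}>0$ is a parameter:

$$m(x;d')=0\ \text{ for some }\|d'\|\le\Delta_{\min}\quad\Longrightarrow\quad m(x;d)=0.\tag{2.1}$$

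The line search uses the conditions

$$-\alpha g^Td>\delta\,v(x)^{s_v},\tag{2.2}$$

$$f(x+\alpha d)\le f(x)+\eta_f\alpha g^Td,\tag{2.3}$$

$$v(x)-v(x+\alpha d)\ge\eta_v\alpha\,(v(x)-m(x;d)).\tag{2.4}$$

It takes the first $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that $v(x+\alpha d)\le V$ and one of two cases occurs. Either (2.2) and (2.3) hold ($f$-type iteration), or (2.2) fails and (2.4) holds ($c$-type iteration). The next point is $x^+=x+\alpha d$. The bound changes only at a $c$-type iteration, to

$$V^+=\max\{\beta_1V,\ v(x^+)+\beta_2(v(x)-v(x^+))\}.\tag{2.5}$$

Here $\delta>0$, $s_v>1$ and $\eta_f,\eta_v,\beta,\beta_1,\beta_2\in(0,1)$.

Next we define a residual. For $y\in\mathbb R^m$, let

$$\Psi(y)=\max_{\emptyset\ne J\subseteq\mathcal I}\sum_{i\in J}(-y_i)=\min_{t\ge0}\Big\{\sum_{i\in\mathcal I}\max\{0,t-y_i\}-t\Big\}.$$

Put $\psi(x)=\Psi(c(x))$ and $\psi(x;d)=\Psi(c(x)+\nabla c(x)^Td)$. Then $\psi=v$ at infeasible points and $\psi=-\min_ic_i$ at feasible points. The residual is $\chi=\min\{\chi_1,\chi_2\}$, where

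$$\begin{aligned}\chi_1(x)&=v(x)-\min_{\|d\|\le1}\psi(x;d),\\ \chi_2(x)&=\max\Big\{v(x),\ -\min_{\|d\|\le1}\max\{\psi(x;d),\,g(x)^Td\}\Big\}.\end{aligned}$$

Its zeros are exactly the stationary points (Lemma 3.1).

The safeguard compares points with a *reference point* $w$ through

$$\Phi_w(x)=\begin{cases}\psi(x)-v(w),&v(w)>0,\\ \max\{\psi(x),\,f(x)-f(w)\},&v(w)=0.\end{cases}$$

Note that $\Phi_w(w)=0$. The convex model $\Phi_w(x;d)$ is obtained by replacing $\psi(x)$ with $\psi(x;d)$ and $f(x)$ with $f(x)+g(x)^Td$. Computing $\chi$ and minimizing this model over a box require only linear programs.

The algorithm works in rounds $j=1,2,\dots$, with

$$\varepsilon_j=2^{-j},\qquad r_j=j^{-1/n}\ge\varepsilon_j,\qquad\tau_j=\tfrac12\varepsilon_jr_j.$$

The *iterates* $x_0,x_1,\dots$ are all the points recorded below, in order.

**Algorithm LSBO-T (LSBO with trapping)**

**Step 0.** Choose $x_0$, $K>0$, $p\ge2$ and the parameters of LSBO. Set $\bar x_0=x_0$ and $j=1$.

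**Step 1.** Record $\bar x_{j-1}$. Run LSBO from this point, with initial bound $V=v(\bar x_{j-1})+\varepsilon_j$ and stopping tolerance zero, and record its points subject to the following rules.

- As soon as a recorded point has $\chi\le\varepsilon_j$, call it $\bar x_j$ and go to Step 3.
- If a new point is farther than $K/j^2$ from $\bar x_{j-1}$, do not record it and go to Step 2.
- If this run is about to exceed $K\varepsilon_j^{-p}$ evaluations, go to Step 2.

**Step 2.** Let $\bar x_j$ be the point returned by Trap$(j)$.

**Step 3.** Set $j:=j+1$ and go to Step 1.

A *box* is a product of $n$ compact nondegenerate intervals. Its *wall* is the cross-section that bisects a longest edge. The *cells* of depth $s$ are the $2^{s(n-1)}$ closed pieces obtained by bisecting all edges of the wall $s$ times.

Between calls, Trap keeps a reference point $w$, a number $M\ge1$, a box $R\ni w$, a counter $\ell$ and a stack $S$ of cells. To *initialize the box* means the following. Let $D$ be the least integer that exceeds $\|x_k-x_0\|$ for all iterates so far. Set $R=\{x:\|x-x_0\|\le D\}$ and $\ell=0$, and let $S$ consist of the wall of $R$.

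At the first call, $w$ is the latest iterate, $M=1$, and the box is initialized. With $q=2^{-1/n}$, the symbols

$$\gamma=\tau_jq^{\ell},\qquad h=\Big(\frac{(1-q)\gamma}{2M}\Big)^{1/2}$$

always refer to the current $j$, $\ell$ and $M$.

**Procedure Trap$(j)$**

**T1.** If $S$ is empty, set $z=w$ and go to T3. Otherwise, while the top cell has diameter greater than $h$, replace it by its $2^{n-1}$ children, placed on top of $S$.

**T2 (test).** Let $e$ be the center of the top cell, and let $z$ minimize $\Phi_w(e;z-e)$ over this cell. If the minimum exceeds $(1+q)\gamma/2$, remove the cell and go to T1. Otherwise, if $\Phi_w(z)>\gamma$, go to T6.

**T3.** Set $y=z$.

**T4 (descent).** Record $y$. If $\chi(y)\le\varepsilon_j$, return $y$. If $\Phi_w(y)\le-\tau_j$, go to T5. Otherwise let $d$ minimize $\Phi_w(y;d)$ over $\|d\|\le1$, and put $\alpha=\varepsilon_j/(4M)$. If

$$\Phi_w(y+\alpha d)\le\Phi_w(y)-\alpha\varepsilon_j/4,\tag{2.6}$$

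set $y:=y+\alpha d$ and repeat T4. If not, go to T6.

**T5 (success).** Set $w:=y$. If $w\notin R$, go to T6. If $S$ is empty, make a *cut*: split $R$ along its wall, replace $R$ by a closed half containing $w$, increase $\ell$ by one, and let $S$ consist of the wall of the new box. Go to T1.

**T6 (reset).** Double $M$, initialize the box and go to T1.

**Remark.** Trap restarts from the first cell of the wall that may contain a point about as good as $w$. It cuts the box only when no such cell is left. Resets correct a value of $M$ or $D$ that was too small. Trap is a fallback: a round in which LSBO reaches its tolerance within the limits of Step 1 does not call it.

## 3. Well definedness

The following are the assumptions of [10], applied to the iterates of LSBO-T.

**Assumption A.**

- **A1.** $f$ and all $c_i$ are of class $C^2$.
- **A2.** The iterates are bounded.
- **A3.** The symmetric matrices $B$ used by LSBO have their eigenvalues in a fixed interval $[\mu_{\min},\mu_{\max}]\subset(0,\infty)$.

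We assume A1 and A2 in Sections 3 and 4. Assumption A3 is used only in Lemma 4.4 and Theorem 4.5(c). The symbols $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the problem, the parameters and the run, but not on $j$.

**Lemma 3.1.**

*(a) The function $\chi$ is continuous and nonnegative, and $\chi(x)=0$ if and only if $x$ is stationary.*

*(b) If $\Phi_w(w')<0$, then $v(w')\le v(w)$ and $\Phi_{w'}\ge\Phi_w$ on $\mathbb R^n$.*

*(c) If $|\Phi_w(y)|\le\varepsilon/2$ and $\chi(y)>\varepsilon$, then*

$$\theta:=\Phi_w(y)-\min_{\|d\|\le1}\Phi_w(y;d)>\varepsilon/2.$$

**Proof.** (a) Continuity is clear. Also $\chi_1\ge v-\psi\ge0$ and $\chi_2\ge v\ge0$.

Let $x$ be infeasible. Then $\chi_2(x)>0$. The convex functions $\psi(x;\cdot)$ and $m(x;\cdot)$ agree near $0$, so $\chi_1(x)=0$ exactly when $0$ minimizes $m(x;\cdot)$.

Let $x$ be feasible. Then $\chi_1(x)\ge\chi_2(x)$. By scaling $d$, we see that $\chi_2(x)=0$ exactly when no $d$ satisfies $g^Td<0$ and $\nabla c_i(x)^Td>0$ for all active $i$. By Gordan's theorem this is the Fritz John condition. It holds exactly when $x$ is a KKT point or MFCQ fails at $x$.

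(b) If $v(w)>0$, then $v(w')<v(w)$ and $\Phi_{w'}\ge\psi-v(w')\ge\Phi_w$. If $v(w)=0$, then $w'$ is feasible and $f(w')<f(w)$, which gives the claim.

(c) Suppose that $\theta\le\varepsilon/2$. If $v(w)>0$, then $\psi(y)\ge-\varepsilon/2$, and so $\chi_1(y)=\theta+v(y)-\psi(y)\le\varepsilon$.

If $v(w)=0$, then $v(y)\le\varepsilon/2$. Each $d$ with $\|d\|\le1$ satisfies $\Phi_w(y;d)\ge\Phi_w(y)-\theta$. Since $f(y)-f(w)\le\Phi_w(y)$, it follows that $\psi(y;d)\ge-\varepsilon$ or $g(y)^Td\ge-\theta$. Hence $\chi_2(y)\le\varepsilon$. Both cases contradict $\chi(y)>\varepsilon$. □

LSBO with tolerance zero stops only at stationary points, and otherwise it produces a next point [10, Lemmas 3.2–3.4]. So Step 1 is well defined.

By (b), $v(w)$ never increases. Points recorded by Trap satisfy $v\le v(w)+\tau_j$, and Step 1 raises $v$ by at most $\varepsilon_j$. Hence A2 holds whenever $\{x:v(x)\le v(x_0)+3\}$ is bounded.

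By A2, the integers $D$ are bounded. All points used by Trap therefore lie in one compact cube. On this cube, A1 gives a constant $L$, independent of $w$, such that

$$|\Phi_w(x+d)-\Phi_w(x;d)|\le L\|d\|^2.\tag{3.1}$$

A *descent run* consists of one execution of T3 and the executions of T4 that follow it.

**Lemma 3.2.** *There are only finitely many resets.*

**Proof.** Suppose not. Then from some reset on we have $M\ge L$. Consider the period between two such resets. We show that the second one increases $D$.

In T2 the model error on the cell is at most $Mh^2=(1-q)\gamma/2$. If the cell is kept, then $\Phi_w(z)\le\gamma$, so T2 causes no reset. If the cell is removed, then $\Phi_w>q\gamma$ on the whole cell. By Lemma 3.1(b), later changes of $w$ do not decrease $\Phi_w$. Moreover, $\gamma$ does not increase during the period, and each cut multiplies it by $q$. Thus, at every moment,

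$$\Phi_w>\gamma\quad\text{on every wall along which a cut has been made in this period.}\tag{3.2}$$

When T4 attempts a step, we have $-\tau_j<\Phi_w(y)\le\gamma\le\tau_j\le\varepsilon_j/2$ and $\chi(y)>\varepsilon_j$. Lemma 3.1(c), convexity and (3.1) give

$$\Phi_w(y+td)\le\Phi_w(y)-t\varepsilon_j/2+Mt^2\le\Phi_w(y)-t\varepsilon_j/4,\qquad0\le t\le\alpha.$$

So T4 causes no reset, and $\Phi_w\le\gamma$ along the whole polygonal path of a descent run.

The period therefore ends in T5, after a run that leads from $z\in R$ to a point outside $R$. Its path meets the boundary of $R$. This boundary is contained in the union of the walls in (3.2) and the set $\{x:\|x-x_0\|=D\}$. The path cannot meet these walls. By convexity of the norm, one of its vertices has $\|y-x_0\|\ge D$. This vertex is an iterate, so the reset increases $D$ by at least one. This contradicts the boundedness of $D$. □

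**Lemma 3.3.** *In round $j$, every descent run stays within distance $5r_j$ of its starting point. Trap$(j)$ returns after at most $C(\varepsilon_j^{-2}+j\,\varepsilon_j^{-(n-1)/2})$ evaluations.*

**Proof.** A run starts with $\Phi_w\le\tau_j$ and continues only while $\Phi_w>-\tau_j$. By (2.6), each step reduces $\Phi_w$ by at least $\varepsilon_j^2/(16M)$. The run thus has at most $1+16Mr_j/\varepsilon_j$ steps, of total length at most $\alpha+4r_j\le5r_j$. By Lemma 3.2, $M$ is bounded, so a run costs at most $Cr_j/\varepsilon_j$ evaluations.

At most one success turns an infeasible $w$ into a feasible one. Every earlier success reduces $v(w)$ by at least $\tau_j$, and every later one reduces $f(w)$ by at least $\tau_j$. By A2, the call has at most $C/\tau_j$ successes. Since resets are finite in number, it has at most $C/\tau_j$ descent runs and meets at most $C/\tau_j$ walls. The runs, together with the tests that do not remove a cell, cost at most $C\varepsilon_j^{-2}$ evaluations.

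It remains to count the removed cells. After $\ell$ cuts, $\operatorname{diam}R\le4Dq^\ell$. While a wall is in use, $h$ does not increase. Hence a tested cell is either the whole wall or has diameter in $(h/2,h]$. The number of cells removed from one wall during this call is therefore at most

$$\max\{1,\ 2\operatorname{diam}R/h\}^{n-1}\le1+C\,q^{\ell(n-1)/2}\,\tau_j^{-(n-1)/2}.$$

Each value of $\ell$ belongs to at most one wall between consecutive resets. Summing over the walls gives at most $C\tau_j^{-1}+C\tau_j^{-(n-1)/2}$ removals. Finally, $\tau_j^{-1}\le2\varepsilon_j^{-2}$ and $r_j^{-(n-1)/2}\le j$. □

Thus every round ends, and $\chi(\bar x_j)\le\varepsilon_j$ for all $j\ge1$.

## 4. Global convergence

**Lemma 4.1.** *If Trap is called infinitely often, then the points that it records converge.*

**Proof.** By Lemma 3.3 and $r_j\to0$, it suffices to show that the starting points $z$ of the descent runs converge. We consider only the time after the last reset. There are three cases.

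(I) *There are infinitely many cuts.* The boxes $R$ are nested and their diameters tend to zero. Since $z\in R$, the claim follows.

(II) *There are finitely many cuts, and the stack of the final wall becomes empty.* From then on $z=w$. A further success would cause a cut or a reset, so $w$ never changes again.

(III) *There are finitely many cuts, and the stack of the final wall never becomes empty.* Then every later $z$ lies in a tested cell. Fix a depth $s$. Since $h\to0$, the tested cells eventually have depth at least $s$. Children are placed on top of the stack. Hence, once the tests have moved from the descendants of one cell of depth $s$ to those of another, they never return. There are finitely many cells of depth $s$, so eventually all points $z$ lie in one of them. As $s$ is arbitrary, the points $z$ form a Cauchy sequence. □

**Lemma 4.2.** *The sequence $\{x_k\}$ converges to a stationary point.*

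**Proof.** A point recorded in Step 1 of round $j$ lies within $K/j^2$ of $\bar x_{j-1}$. If Trap is called finitely often, $\{x_k\}$ is therefore a Cauchy sequence.

Otherwise let $x^*$ be the limit in Lemma 4.1. For large $j$, let $j'<j$ be the last earlier round that called Trap. Then $j'\to\infty$ and $\bar x_{j'}\to x^*$. The points recorded in Step 1 of round $j$ lie within $K\sum_{l>j'}l^{-2}$ of $\bar x_{j'}$, so they also tend to $x^*$.

In both cases $\chi(\bar x_j)\to0$, and Lemma 3.1(a) shows that the limit is stationary. □

We next show that near a well-behaved solution only LSBO iterations are needed.

**Definition 4.3.** A KKT point $x^*$ is *regular* if MFCQ holds there and there are $b\in(0,1]$ and $\rho,C>0$ such that, for all $x$ near $x^*$,

$$\|x-x^*\|\le C\chi(x)^b,\qquad\|x-x^*\|^{1/b}\le C\,(f(x)-f(x^*)+\rho v(x)).\tag{4.1}$$

For example, let the data be analytic, and let $x^*$ be a local minimizer that satisfies MFCQ and is isolated among the stationary points. Then (4.1) follows from exactness of the $\ell_1$ penalty [13] and the Łojasiewicz inequality for continuous subanalytic functions with an isolated zero [3, Theorem 6.4].

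**Lemma 4.4.** *Suppose that A3 holds, $p\ge2s_v$, and the limit $x^*$ is regular. Then Trap is called only finitely often.*

**Proof.** Let $j$ be large and write $\varepsilon=\varepsilon_j$. Consider an LSBO iteration begun in round $j$ at a point $x$, and regard it as carried to completion. Then $x$ is close to $x^*$, $v=v(x)$ is small and $\chi(x)>\varepsilon$.

By MFCQ, the linearized constraints have a solution of norm at most $Cv$. By (2.1), $d$ minimizes $g^Td+\frac12d^TBd$ subject to these constraints. Comparison with that solution shows that $d$ is bounded and that, for a fixed $C_0>0$,

$$g^Td\le C_0v-\tfrac12\mu_{\min}\|d\|^2.\tag{4.2}$$

If $\|s\|\le1$ and $\psi(x;s)\le0$, optimality gives $(g+Bd)^T(s-d)\ge0$, so $g^Ts\ge-C\|d\|$. Hence $\chi(x)\le\max\{v,C\|d\|\}$, and

$$\|d\|^2+v\ge\kappa\varepsilon^2.\tag{4.3}$$

Let $\lambda^*$ be a multiplier at $x^*$. Linearized feasibility gives

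$$g^Td\ge(g-\nabla c(x)\lambda^*)^Td-c(x)^T\lambda^*\ge-C\|x-x^*\|.$$

With (4.2), this shows that $d$ is small. So (4.1) applies at $x^+$, whether or not $x^+$ is recorded. For $\alpha\in[0,1]$ we also have

$$\begin{aligned}v(x+\alpha d)&\le(1-\alpha)v+C\alpha^2\|d\|^2,\\ f(x+\alpha d)&\le f(x)+\alpha g^Td+C\alpha^2\|d\|^2.\end{aligned}\tag{4.4}$$

(I) *Suppose that $\mu_{\min}\|d\|^2\ge4C_0v$.* Then $-g^Td\ge\frac14\mu_{\min}\|d\|^2\ge\kappa\varepsilon^2$. By (4.4), both (2.3) and $v(x+\alpha d)\le V$ hold for $\alpha\le\bar\alpha:=\kappa\min\{1,V/\|d\|^2\}$. For $\alpha\ge\beta\bar\alpha$,

$$-\alpha g^Td\ge\kappa\min\{\|d\|^2,V\}>\delta v^{s_v},$$

because the minimum is positive and at least $\kappa v$, while $v$ is small and $s_v>1$. So the iteration is of $f$-type with $\alpha\ge\beta\bar\alpha$. It reduces $f$ by at least $\kappa\min\{\varepsilon^2,V\}$.

(II) *Suppose that $\mu_{\min}\|d\|^2<4C_0v$.* Then $v\ge\kappa\varepsilon^2$ by (4.3). An $f$-type iteration reduces $f$ by at least $\eta_f\delta v^{s_v}$ and has $\alpha\ge\kappa v^{s_v}$.

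For a $c$-type iteration we claim that $\alpha v\ge\kappa v^{s_v}$. This is clear if $\alpha=1$. Otherwise the trial step $\alpha/\beta$ was rejected. If it violated the bound $V$ or (2.4), then (4.4) gives $\alpha\ge\kappa$. If it satisfied (2.2) and violated (2.3), then

$$\delta v^{s_v}<-(\alpha/\beta)g^Td\le C\alpha^2\|d\|^2\le C\alpha v.$$

This proves the claim. From (2.4), (2.5), (4.2) and (4.4) we also obtain

$$V-V^+\ge\kappa\alpha v,\qquad f(x^+)-f(x)\le C\alpha v,\qquad V^+\ge\beta_1v\ge\kappa\varepsilon^2.$$

Since $V\ge\varepsilon$ initially, $V\ge\kappa\varepsilon^2$ throughout Step 1. Fix a sufficiently large $\omega\ge\rho$, and put $E=f(x)-f(x^*)+\omega V$. By (I) and (II), every iteration reduces $E$ by at least $\kappa\varepsilon^{2s_v}$. It also has $\alpha\ge\kappa\varepsilon^{2s_v}$, so it costs at most $Cj$ evaluations.

At the start of the round, $\chi(\bar x_{j-1})\le2\varepsilon$, and (4.1) gives $E\le C\varepsilon^b$. The second inequality in (4.1) shows that $E\ge0$ and that all points produced lie within $C\varepsilon^{b^2}=o(j^{-2})$ of $x^*$. The number of evaluations is at most $Cj\varepsilon^{b-2s_v}=o(\varepsilon^{-p})$. Hence neither limit in Step 1 is reached when $j$ is large. □

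The lemmas combine into the main theorem.

**Theorem 4.5.** *Let $\{x_k\}$ be generated by LSBO-T, and suppose that A1 and A2 hold.*

*(a) The whole sequence converges to a point $x^*$. This point is a KKT point of (1.1), a feasible point where MFCQ fails, or an infeasible stationary point.*

*(b) There is a constant $C$, independent of $\varepsilon\in(0,\frac12]$, such that an iterate with $\chi\le\varepsilon$ is produced within*

$$C\big(\varepsilon^{-p}+\varepsilon^{-(n-1)/2}\log(1/\varepsilon)\big)$$

*evaluations. If $n\ge5$ and $2\le p\le(n-1)/2$, this is $O(\varepsilon^{-(n-1)/2}\log(1/\varepsilon))$.*

*(c) If in addition A3 holds, $p\ge2s_v$ and $x^*$ is regular, then all but finitely many rounds consist of LSBO iterations only.*

**Proof.** Parts (a) and (c) are Lemmas 4.2 and 4.4. For (b), add $K\varepsilon_j^{-p}$ to the bound of Lemma 3.3, and sum over $j\le\lceil\log_2(1/\varepsilon)\rceil$. □

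Parts (a) and (b) use only the limits imposed in Step 1, so the safeguard can also be attached to other local methods.

## 5. Worst-case examples

In this section there is one constraint, known to the method:

$$c_1(x)=25n-\|x\|_2^2\ge0.\tag{5.1}$$

The level sets of $v$ are bounded, so Theorem 4.5(a) and (b) apply to every $C^2$ objective.

A *method* chooses evaluation points $u_1,u_2,\dots$. The point $u_l$ may depend on a random seed and on the germs of $f$ at $u_1,\dots,u_{l-1}$. For each $f$ it is measurable in the seed. A method that stops repeats its last point. The iterates are chosen among the points already evaluated. Let $N(\varepsilon)\le\infty$ be the number of evaluations made until an iterate with $\chi\le\varepsilon$ is produced.

The construction follows the resisting oracle idea of Nemirovski and Yudin [16]. At each of a sequence of accuracies, points with a small gradient lie only near one end of a long box or in a thin hidden tube. The next box lies in the tube, and the two ends exchange roles.

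Write $D_oF(x)=(x-o)^T\nabla F(x)$. For boxes $P\subset\operatorname{int}W$, a *bump for $(P,W)$* is a product $G(x)=\prod_iG_i(x_i)$ of $C^\infty$ functions with these properties:

- $G_i=1$ on the $i$th interval of $P$, and $G_i=0$ outside the interior of the $i$th interval of $W$;
- $G_i'\ne0$ in between;
- $|G_i'|/(1-G_i)\to\infty$ as $x_i$ approaches the interval of $P$ from outside.

We build the transitions from affine rescalings of $e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$. For $o\in P$ we have $D_oG<0$ on $(\operatorname{int}W)\setminus P$, and $\nabla G=0$ elsewhere.

A function $F\in C^\infty(\mathbb R^n)$ has the box $P$ as its *floor* if three conditions hold: $F$ is constant on $P$; $\nabla F\ne0$ outside $P$; and for each $o\in\operatorname{int}P$, we have $D_oF>0$ at all points outside $P$ that are sufficiently close to $P$.

**Lemma 5.1.** *Let $F$ have floor $P$.*

*(a) (Shrinking.) Let $P'\subset\operatorname{int}P$ be a box and $o\in\operatorname{int}P'$. Let $W$ be a box sufficiently close to $P$ with $P\subset\operatorname{int}W$, and let $G$ be a bump for $(P',W)$. Then, for every $a>0$, the function $F-aG$ has floor $P'$. Moreover, $D_oF\ge0$ on $W$ and $D_o(F-aG)>0$ on $W\setminus P'$.*

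*(b) (Digging a tube.) Let $\hat F$, with floor $P'$, arise from $F$ by finitely many shrinkings, and put $H=\hat F-\hat F|_{P'}$. Let $\tilde P$ and $Z$ be boxes with $P'\subset\operatorname{int}\tilde P$, $\tilde P\subset\operatorname{int}Z$ and $Z\subset\operatorname{int}P$. If $G$ is a bump for $(\tilde P,Z)$, then $\tilde F=\hat F-GH$ has floor $\tilde P$.*

**Proof.** (a) Take $W$ so close to $P$ that $D_oF>0$ on $W\setminus P$. On $P\setminus P'$ we have $\nabla F=0$ and $D_oG<0$. This proves the two inequalities. Outside $W$ the gradient is unchanged. Near $P'$ the new function is a constant minus $aG$, which gives the remaining conditions.

(b) On $P$ we have $H=\sum_la_l(1-G^{(l)})$, where $a_l>0$ and the $G^{(l)}$ are the bumps used in the shrinkings. They all equal $1$ on $P'$. Fix $o\in\operatorname{int}P'$. At a point of $Z\setminus P'$, some $\nabla G^{(l)}$ is nonzero, so $D_oH>0$. Integration along rays from $o$ gives $H>0$ on $Z\setminus P'$. For any $o'$,

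$$D_{o'}\tilde F=(1-G)D_{o'}H-H\,D_{o'}G.\tag{5.2}$$

With $o'=o$, this is positive on $Z\setminus\tilde P$. So $\nabla\tilde F\ne0$ outside $\tilde P$, and $\tilde F$ is constant on $\tilde P$.

Now let $o'\in\operatorname{int}\tilde P$ be arbitrary. Near the boundary of $\tilde P$, the function $H$ is bounded away from zero, $D_{o'}H$ is bounded, and $-D_{o'}G\ge\kappa\sum_i|G_i'|$. Also $1-G\le\sum_i(1-G_i)$, and the ratio of this sum to $\sum_i|G_i'|$ tends to zero as $x$ approaches $\tilde P$ from outside. Hence (5.2) is positive there. □

**Theorem 5.2.** *Let $n\ge2$ and $0<\nu<(n-1)/2$. For every method there is a coercive $f\in C^2(\mathbb R^n)$ with the following property. On the problem with objective $f$ and constraint (5.1), with probability one, either the iterates do not converge or*

$$\limsup_{\varepsilon\to0}\varepsilon^\nu N(\varepsilon)=\infty.$$

**Proof.** We construct functions $F_j$ with floors $P_j=I_j\times U_j$, where $I_j\subset\mathbb R$ contains $[-2,2]$ in its interior. We also construct nested boxes $Z_j$ with $P_j\subset\operatorname{int}Z_j$, and numbers $\epsilon_j\in(0,2^{-j}]$. Put

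$$T_j=\lceil j\epsilon_j^{-\nu}\rceil,\qquad A_j=\{x:(-1)^jx_1>1\},$$

where $x_1$ denotes the first coordinate. The following will hold for all $j$.

- (i) $F_{j+1}=F_j$ outside $Z_j$, and $\|F_{j+1}-F_j\|_{C^2}\le2^{-j}$.
- (ii) $\|\nabla F_{j+1}\|_1>\epsilon_j$ outside $A_j\cup Z_{j+1}$.
- (iii) With probability at least $1-2^{-j}$, the first $T_j$ evaluation points for $F_{j+1}$ lie outside $Z_{j+1}$.

Start with $F_1(x)=\sum_i\varphi(x_i)$, $P_1=[-3,3]^n$ and $Z_1=[-4,4]^n$. Here $\varphi$ is smooth and even, $\varphi=0$ on $[-3,3]$, $\varphi'>0$ on $(3,\infty)$ and $\varphi'=1$ on $[4,\infty)$. We pass from $j$ to $j+1$ in four steps. Constants in these steps may depend on $F_j$, but not on the small numbers $a$ and $\varrho$ introduced below.

*Step 1: move the floor to one end.* Choose a box $P^0=J^0\times U^0\subset A_j\cap\operatorname{int}P_j$ and a cube $U\subset\operatorname{int}U^0$. Shrink the floor to $P^0$, using a fixed box $W\subset Z_j$ and an amplitude $a\in(0,1]$. Call the result $F^0=F_j-aG$.

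On the compact set $W\setminus A_j$, Lemma 5.1(a) gives $D_oF^0\ge aD_o(F_j-G)\ge\kappa a$. Outside $W$ the gradient is that of $F_j$, which is bounded away from zero there. So there is $\kappa_0>0$, independent of $a$, such that

$$\|\nabla F^0\|_1>\kappa_0a=:\epsilon_j\quad\text{outside }A_j.\tag{5.3}$$

*Step 2: keep the floor away from the evaluations.* Put $T=T_j$ and $\zeta=2^{-j-1}/(2T+1)$. For $l=0,\dots,T$ we construct $F^l$ with floor $P^l=J^l\times U^l$, where $U\subset\operatorname{int}U^l$. Let $E_l$ be the event that the first $l$ evaluation points for $F^l$ avoid $P^l$. We shall have $\Pr(E_l)\ge1-2l\zeta$, which is trivial for $l=0$.

Consider the method applied to $F^l$. Among sufficiently many disjoint closed subintervals of $\operatorname{int}J^l$, one contains the first coordinate of $u_{l+1}$ with probability at most $\zeta$. Call it $J^{l+1}$. Choose a box $U^{l+1}\subset\operatorname{int}U^l$ that contains $U$ in its interior.

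Next choose a box $W\subset A_j\cap\operatorname{int}P_j$ around $P^l$. Take it so close to $P^l$ that Lemma 5.1(a) applies and

$$\Pr\big(E_l\text{ holds and one of }u_1,\dots,u_l\text{ lies in }W\big)\le\zeta.\tag{5.4}$$

This is possible by continuity of probability, because $P^l$ is closed. Shrink the floor to $P^{l+1}$, with an amplitude so small that the change has $C^2$ norm at most $2^{-l-1}a$. Call the result $F^{l+1}$.

On $E_l$, outside the two exceptional events, the first $l$ answers are unchanged. The first $l+1$ evaluation points are therefore unchanged, and they avoid $P^{l+1}$. So $\Pr(E_{l+1})\ge\Pr(E_l)-2\zeta$.

*Step 3: hide a tube.* For small $\varrho$, the cube $U$ contains at least $\kappa\varrho^{-(n-1)}$ disjoint closed cubes of side $\varrho$. For one of them, say $Q$, the first $T$ evaluation points for $F^T$ meet $\mathbb R\times Q$ with probability at most $CT\varrho^{n-1}$. Let $Q'$ be the concentric cube of half the side.

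Choose intervals $I'$ and $I''$, independently of $a$ and $\varrho$, with $[-2,2]\subset\operatorname{int}I'$, $J^0\subset\operatorname{int}I'$, $I'\subset\operatorname{int}I''$ and $I''\subset\operatorname{int}I_j$. Put

$$P_{j+1}=I'\times Q',\qquad Z_{j+1}=I''\times Q.$$

Shrink the floor $P^T$ once more, to a box in the interior of $J^T\times Q'$. Choose $W$ and the amplitude as in Step 2, with $l=T$. Then apply Lemma 5.1(b) with $\tilde P=P_{j+1}$ and $Z=Z_{j+1}$. This defines $F_{j+1}$.

All changes after Step 1 are supported in $A_j\cup Z_{j+1}$, so (5.3) gives (ii). The first $T$ evaluation points for $F_{j+1}$ equal those for $F^T$ and avoid $Z_{j+1}$, except with probability at most

$$(2T+1)\zeta+CT\varrho^{n-1}=2^{-j-1}+CT\varrho^{n-1}.\tag{5.5}$$

*Step 4: choose the scales.* The shrinkings have total $C^2$ norm at most $Ca$. Hence the function $H$ of Lemma 5.1(b) has $C^2$ norm at most $Ca$ on $Z_{j+1}$. The bump for $(P_{j+1},Z_{j+1})$ has $C^2$ norm at most $C\varrho^{-2}$. Therefore

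$$\|F_{j+1}-F_j\|_{C^2}\le Ca\varrho^{-2}.$$

Take $a=\kappa_1\varrho^2$, with $\kappa_1$ small enough for (i). Then $\epsilon_j=\kappa_0\kappa_1\varrho^2$ and $T\varrho^{n-1}=O(\varrho^{\,n-1-2\nu})$, which tends to zero with $\varrho$. For small $\varrho$ we thus have $\epsilon_j\le2^{-j}$, and (5.5) gives (iii). This completes the construction.

By (i), the $F_j$ converge to a coercive $f\in C^2$, and $f=F_{j+1}$ outside $Z_{j+1}$. We claim that

$$\chi(x)\ge\min\{1,\|\nabla f(x)\|_1\}\quad\text{for all }x.\tag{5.6}$$

Indeed, $\chi_1(x)=\max\{c_1(x),0\}+2\|x\|_1\ge1$. To bound $\chi_2$, take $d=-\operatorname{sign}\nabla f(x)$. Then $-g^Td=\|\nabla f(x)\|_1$ and $-\psi(x;d)=c_1(x)-2x^Td$. On $Z_1$ the last quantity is at least $25n-16n-8n\ge1$. Outside $Z_1$ we have $f=F_1$, and it is at least $8-v(x)$. Since also $\chi_2\ge v$, (5.6) follows.

By (iii) and the Borel–Cantelli lemma, almost surely the first $T_j$ evaluation points for $f$ avoid $Z_{j+1}$ for all large $j$. Consider such an outcome. Since $T_j\to\infty$, every evaluation point has $\nabla f\ne0$, and hence $\chi>0$.

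Suppose that $N(\varepsilon)=O(\varepsilon^{-\nu})$. For every large $j$, one of the first $T_j$ evaluation points is then an iterate with $\chi\le\epsilon_j$. By (5.6) and (ii), it lies in $A_j$. These residuals are positive and tend to zero. So infinitely many iterates have first coordinate greater than $1$, and infinitely many have first coordinate less than $-1$. The iterates do not converge. □

**Remark.** The proof also applies to the constraint $c_1\equiv1$, for which (5.6) is an equality. With this constraint and $B=I$, LSBO is steepest descent with Armijo backtracking. On a coercive $C^2$ function it satisfies Assumption A and has $N(\varepsilon)=O(\varepsilon^{-2})$. Taking $\nu=2$ shows that, for $n\ge6$, the unmodified LSBO has nonconvergent iterates on some problem that meets all the hypotheses of [10, Theorem 4.8].

## 6. Conclusion

With restarts and a trapping safeguard, the three statements about limit points in the theorem of Chen and Dai become one statement: for $C^2$ data, bounded iterates converge to a stationary point. The safeguard can be expensive in high dimension. This is unavoidable, since for $n\ge5$ and $p\le(n-1)/2$ the evaluation exponent of LSBO-T is the smallest possible for a method with this convergence property. At a regular limit, under A3 and with $p\ge2s_v$, the safeguard is eventually unused.

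The results are theoretical, and we report no numerical tests. We have not determined the optimal exponent for $n\le4$, or how far the logarithmic factor in the upper bound can be reduced.

## References

[1] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005) 531–547.

[2] H. Attouch, J. Bolte, B.F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, Math. Program. 137 (2013) 91–129.

[3] E. Bierstone, P.D. Milman, Semianalytic and subanalytic sets, Publ. Math. IHÉS 67 (1988) 5–42.

[4] J. Bolte, E. Pauwels, Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs, Math. Oper. Res. 41 (2016) 442–465.

[5] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Math. Program. 195 (2022) 553–603.

[6] S. Bubeck, D. Mikulincer, How to trap a gradient flow, in: Proc. 33rd Conference on Learning Theory, 2020.

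[7] J.V. Burke, F.E. Curtis, H. Wang, J. Wang, Inexact sequential quadratic optimization with penalty parameter updates within the QP solve: extended version, arXiv:1803.09224.

[8] R.H. Byrd, G. Lopez-Calva, J. Nocedal, A line search exact penalty method using steering rules, Math. Program. 133 (2012) 39–73.

[9] C. Cartis, N.I.M. Gould, Ph.L. Toint, On the complexity of finding first-order critical points in constrained nonlinear optimization, Math. Program. 144 (2014) 93–106; corrigendum, 161 (2017) 611–626.

[10] Z. Chen, Y.-H. Dai, A line search exact penalty method with bi-object strategy for nonlinear constrained optimization, J. Comput. Appl. Math. 300 (2016) 245–258.

[11] F. Facchinei, V. Kungurtsev, L. Lampariello, G. Scutari, Ghost penalties in nonconvex constrained optimization: diminishing stepsizes and iteration complexity, Math. Oper. Res. 46 (2021) 595–627.

[12] N.I.M. Gould, Ph.L. Toint, Nonlinear programming without a penalty function or a filter, Math. Program. 122 (2010) 155–196.

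[13] S.-P. Han, O.L. Mangasarian, Exact penalty functions in nonlinear programming, Math. Program. 17 (1979) 251–269.

[14] A. Hollender, M. Zampetakis, The computational complexity of finding stationary points in non-convex optimization, in: Proc. 36th Conference on Learning Theory, 2023.

[15] D. Li, J. Milz, A feasible-direction-type method for nonconvex optimization with infeasible starts, arXiv:2610.38842.

[16] A.S. Nemirovski, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[17] E. Polak, R. Trahan, D.Q. Mayne, Combined phase I–phase II methods of feasible directions, Math. Program. 17 (1979) 61–73.

[18] S.A. Vavasis, Black-box complexity of local minimization, SIAM J. Optim. 3 (1993) 60–80.

[19] H. Wang, F. Zhang, J. Wang, Y. Rong, An inexact first-order method for constrained nonlinear optimization, arXiv:1809.06704.

[20] J. Xu, G. Li, T.K. Pong, Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods, arXiv:2610.26263.
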